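\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
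\DeclarePairedDelimiter{\iprod}{\langle}{\rangle}

\title{Regularization by Noise Without the Noise:\\ A Non-Asymptotic Analysis of Deterministic Samplers for Rough Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bounded measurable drift is enough to define a diffusion process, but not an ODE. We ask how much regularity the drift of a non-linear forward process needs for its probability flow ODE to give a working sampler. For time-homogeneous processes, we show that only the non-gradient part of the drift has to be regular. If the drift is a Lipschitz field plus the gradient of an arbitrary Lipschitz function, then its discontinuities cancel against those of the score, and the ODE has unique trajectories. We then prove a polynomial convergence bound in total variation for the Euler sampler, with no smoothness assumption on the data or the scores. The time grid is drawn once from a Poisson process with mean spacing $h$, and the error is of order $\sqrt h$. This order is sharp, and no such bound holds on a uniform grid. Finally, a rough non-gradient drift may admit no deterministic flow at all, and the restoration-degradation sampler of Chen, Daras and Dimakis fails to converge already for the Laplace prior.
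\end{abstract}

\section{Introduction}

A diffusion model \cite{HJA20,SSK21} corrupts data by running a stochastic differential equation (SDE), called the \emph{forward process}, and learns the \emph{scores} $\nabla\ln q_t$ of its marginals $q_t$. Samples are produced by undoing the corruption. One way to do this is to simulate a reverse SDE, and the resulting samplers have polynomial guarantees for essentially any data distribution \cite{CCL23a,BDDD24,CCDR26}.

The other way is \emph{deterministic}. It integrates the probability flow ODE \cite{SSK21}, of which DDIM \cite{SME21} is a discretization. When the forward drift is linear, these samplers are also well understood \cite{LWCC23,LWCC24,HHL24}. Non-linear drifts arise as soon as one runs Langevin dynamics toward a non-Gaussian prior \cite{SGR24,LN26}. Chen, Daras and Dimakis \cite{CDD23} extended DDIM to such drifts by alternating a restoration step with a degradation step, and gave a non-asymptotic analysis. They require the drift, the score, and the Jacobians of both to be Lipschitz. Their bound is exponential in the time integrals of the Lipschitz constants of the drift and the score.

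The forward process itself needs none of this. An SDE with additive noise is well posed for every bounded measurable drift \cite{Zvo74,Ver81}, a phenomenon known as \emph{regularization by noise}. Simple priors already lead to discontinuous drifts: the Laplace prior gives $-\sign(x)$. A deterministic sampler has no noise to rely on, and recent work on the probability flow ODE stresses that it does not benefit from this effect \cite{Con26a}. We therefore ask: \emph{how rough can the forward drift be before deterministic sampling breaks down?}

The answer depends on whether the roughness is a gradient. If it is, then the forward noise writes a copy of it into the score, and the two copies cancel in the ODE.

\begin{theorem}[Informal, see Section~\ref{sec:cancel}]\label{thm:inf1}
Let the forward drift be $b-\nabla U$, where the vector field $b$ and the function $U$ are Lipschitz. Then the velocity of the probability flow ODE is locally log-Lipschitz at positive times, and the ODE defines a unique deterministic flow with the correct marginals. For a general bounded measurable drift, no such flow need exist.
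\end{theorem}

Uniqueness alone gives no useful bound on the number of steps, because log-Lipschitz flows can amplify errors doubly exponentially. Our main result is that sampling nevertheless has polynomial cost.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
For the drifts $b-\nabla U$ above and any data distribution with sub-exponential tails, the early-stopped Euler sampler on a typical Poisson time grid reaches total variation error $\epsilon$ in $\widetilde O(\mathfrak P/\epsilon^2)$ steps. Here $\mathfrak P$ is polynomial in the dimension and the other problem parameters. If $U$ is convex, then $\widetilde O(\mathfrak P/\epsilon)$ steps of a uniform grid suffice.
\end{theorem}

To our knowledge, this is the first convergence guarantee for a deterministic diffusion sampler with a non-Lipschitz forward drift. The choice of discretization matters much more than in the smooth case. On a uniform grid, the Euler sampler can resonate with $U$ and make a constant error. The restoration-degradation sampler, which agrees with Euler in the limit for smooth drifts, cannot cross the kink of the Laplace prior.

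\paragraph{Roadmap.} Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:cancel} explains the cancellation and which samplers preserve it. Section~\ref{sec:discrete} states the non-asymptotic bounds and outlines their proof, and Section~\ref{sec:related} discusses earlier work. Appendix~\ref{app:prelims} lists the tools we quote. Appendix~\ref{app:reg} proves the regularity estimates, Appendix~\ref{app:track} proves the convergence bounds, and Appendix~\ref{app:counter} contains the counterexamples.

\section{Preliminaries}\label{sec:prelims}

We study time-homogeneous forward processes on $\R^d$,
\begin{equation}\label{eq:forward}
\d x_t=f(x_t)\,\d t+\sqrt2\,\d W_t,\qquad x_0\sim q,
\end{equation}
and write $q_t$ for the law of $x_t$ and for its density. A noise schedule that multiplies the drift by $\sigma(t)^2$ and the noise by $\sigma(t)$ is a time change of \eqref{eq:forward}. The Fokker--Planck equation can be written as $\partial_tq_t+\dv(q_tv_t)=0$, where
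\begin{equation}\label{eq:velocity}
v_t\triangleq f-\nabla\ln q_t .
\end{equation}
The \emph{probability flow ODE} is $\dot y_t=v_t(y_t)$. We keep the forward time variable throughout, so a sampler integrates this ODE from $t=T$ down to an early stopping time $t=\delta>0$. As in \cite{CDD23}, the sampler has access to exact scores.

We write $\Ball(x,r)$ for the closed Euclidean ball, and $\Ball_\rho=\Ball(0,\rho)$. Constants hidden in $\lesssim$ and $O(\cdot)$ are absolute, including those in exponents.

\section{A Cancellation in the Probability Flow ODE}\label{sec:cancel}

\subsection{Warmup: the Laplace prior}\label{sec:warmup}

Take $d=1$ and $f(x)=-\sign(x)$. The process is reversible with respect to $q^*(x)=\frac12e^{-|x|}$. If $q=u_0q^*$, then $q_t=u_tq^*$, where $u_t(x)=\E[u_0(x_t)\mid x_0=x]$. Hence
\[
(\ln q_t)'=-\sign+(\ln u_t)',\qquad v_t=-(\ln u_t)'.
\]
The function $u$ solves $\partial_tu=u''-\sign(x)u'$, so the jump in the drift appears only in its second derivative. Thus the drift and the score both jump at the origin at every positive time, however smooth the data is, while their difference is continuous.

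\subsection{General drifts}

\begin{assumption}\label{ass:main}
There are parameters $L,R\ge1$ and $B\ge0$ such that:
\begin{enumerate}
\item $f=b-\nabla U$, where $b:\R^d\to\R^d$ is $L$-Lipschitz with $\norm{b(0)}\le L$, and $U:\R^d\to\R$ is $B$-Lipschitz with $U(0)=0$.
\item $\E\exp(\norm{x_t}/R)\le2$ for all $0\le t\le T$.
\end{enumerate}
\end{assumption}

\begin{remark}
The field $\nabla U$ is defined almost everywhere and may be nowhere continuous. By Girsanov's theorem, \eqref{eq:forward} has a unique solution in law and $q_t$ has a density for $t>0$. Part 2 is only a tail condition. For data supported in $\Ball_{R_0}$, it holds with $R\lesssim R_0+B+\sqrt d$ if $b(x)=-x$, and with $R\lesssim1+R_0+BT+\sqrt{dT}$ if $b=0$. The data may be discrete or supported on a manifold.
\end{remark}

Remove the rough part of the log-density by setting $w_t\triangleq\ln q_t+U$ and $u_t\triangleq e^{w_t}$. Then
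\begin{equation}\label{eq:cancel}
v_t=b-\nabla w_t .
\end{equation}
For smooth $b$ and $U$, the Fokker--Planck equation $\partial_tq_t=\dv(e^{-U}(\nabla u_t-bu_t))$ becomes
\begin{equation}\label{eq:pde}
\partial_tu=\Delta u+\iprod{\beta,\nabla u}+cu,\qquad \beta=-b-\nabla U,\quad c=\iprod{b,\nabla U}-\dv b .
\end{equation}
The coefficients do not depend on time and contain no second derivatives of $U$. These two facts give the following theorem.

\begin{theorem}\label{thm:flow}
Under Assumption~\ref{ass:main}, $v$ has a continuous version on $[\delta,T]\times\R^d$. For $\rho\ge0$, let
\[
K_\rho\triangleq2+d+L+B+R+T+1/\delta+\rho .
\]
For all $t\in[\delta,T]$ and all $x,x'\in\Ball_\rho$ at distance $r\in(0,1]$,
\[
\norm{v_t(x)}\le K_\rho^{O(1)},\qquad\norm{v_t(x)-v_t(x')}\le K_\rho^{O(1)}\,r\ln(e/r).
\]
The probability flow ODE has a unique maximal solution through every point. If $y_T\sim q_T$, then almost surely this solution exists on all of $[\delta,T]$, and $y_t\sim q_t$ for every $t\in[\delta,T]$.
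\end{theorem}

The form of the drift in Assumption~\ref{ass:main} is essentially forced. By \eqref{eq:velocity}, $f$ always differs from $v_t$ by a gradient. So if the velocity is regular for even one data distribution at one time, then the drift is an equally regular field plus a gradient. Without this structure, the ODE can lose its meaning as a sampler.

\begin{proposition}\label{prop:noflow}
Let $d=3$, $\delta=1$ and $T=4$. There are a bounded measurable drift $f$ and a smooth positive density $q$ with the following property. If $(y_t)_{t\in[\delta,T]}$ is any random solution of the probability flow ODE with $y_t\sim q_t$ for all $t$, then $y_\delta$ is not almost surely a function of $y_T$.
\end{proposition}

\subsection{Other samplers}

The cancellation needs the drift and the score to be evaluated at the same point with the same weight. The reverse SDEs with marginals $q_t$ use the combination $f-(1+\lambda^2)\nabla\ln q_t$, which retains the rough term $\lambda^2\nabla U$. Within this family, the ODE is the only member in which that term disappears.

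Now consider the restoration-degradation sampler of \cite{CDD23}, with step size $h$ and look-back parameter $\ell\in\mathbb N$. Given the iterate $x$ at time $t\ge\ell h$, it restores to
\[
z=x-\ell h\,(f(x)-2\nabla\ln q_t(x))=x+\ell h\,(f(x)-2v_t(x)).
\]
It finds the noise $\gamma$ with $x=z+\ell hf(z)+\sqrt{2\ell h}\,\gamma$, and moves to $x^+=z+(\ell-1)hf(z)+\sqrt{2(\ell-1)h}\,\gamma$. Once $t<\ell h$, it takes Euler steps. Eliminating $\gamma$ gives
\begin{equation}\label{eq:rd}
x^+=x-2\kappa h\,v_t(x)+h\bigl(\kappa f(x)-(1-\kappa)f(z)\bigr),\qquad\kappa=\ell\bigl(1-\sqrt{1-1/\ell}\bigr)\in(\tfrac12,1].
\end{equation}
For Lipschitz $f$, the last term is $o(h)$ as $\ell\to\infty$ and $\ell h\to0$. If $x$ and $z$ lie on opposite sides of a jump of $f$, it has order $h$ and can act as a wall.

\begin{proposition}\label{prop:rd}
In the setting of Section~\ref{sec:warmup}, let $q=(1+\frac15\tanh)\,q^*$, so that $q((0,\infty))>0.55$. Let $T$ be larger than an absolute constant. For every $\ell\ge4$ and every $h$ with $T/h\in\mathbb N$, every iterate $\widetilde x$ of the restoration-degradation sampler started from $q_T$ satisfies $\P[\widetilde x>\ell h]\le0.51$. In particular, the output does not converge weakly to $q$ as $\ell\to\infty$ and $\ell h\to0$.
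\end{proposition}

This drift lies outside the hypotheses of the convergence theorem in \cite{CDD23}. The proposition shows that their sampler does need some regularity of $f$. We show next that the Euler sampler does not.

\section{Discretization Analysis}\label{sec:discrete}

\subsection{Euler sampler and time grids}

Given a grid $T=t_0>t_1>\dots>t_N=\delta$ with steps $h_k=t_k-t_{k+1}$, the Euler sampler is
\begin{equation}\label{eq:euler}
y_0\sim q_T,\qquad y_{k+1}=y_k-h_k\bigl(f(y_k)-\nabla\ln q_{t_k}(y_k)\bigr)=y_k-h_kv_{t_k}(y_k).
\end{equation}
Here the iterates are indexed by the step number. Our upper bounds do not depend on how the update is defined at points where $U$ is not differentiable. Let $\widetilde p$ be the law of $y_N$ \emph{for the given grid}.

We consider two grids with parameter $h\le1/3$. The \emph{uniform grid} has $h_k=h=(T-\delta)/N$. The \emph{Poisson grid} has $t_{k+1}=\max(t_k-\tau_k,\delta)$, where the $\tau_k$ are independent exponential variables of mean $h$, so that $\E N=1+(T-\delta)/h$. The Poisson grid is drawn once, without looking at $f$ or $q$, and is reused for all samples. The sampler is then a deterministic map.

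\subsection{Statement of results}

Define the kinetic energy $\En\triangleq\int_\delta^T\E_{q_t}\norm{v_t}^2\,\d t$. By Theorem~\ref{thm:flow} and Part 2 of Assumption~\ref{ass:main}, $\En\le K_0^{O(1)}$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, there is a quantity $\mathfrak C$, polynomially bounded in $d,L,B,R,T,1/\delta$ and $\ln(1/h)$, such that the following hold.
\begin{enumerate}
\item On the Poisson grid,
\[
\E_{\rm grid}\,\TV(\widetilde p,q_\delta)\lesssim B\sqrt{\En h}+\mathfrak Ch .
\]
\item If $U$ is convex, then on the uniform grid $\TV(\widetilde p,q_\delta)\le\mathfrak Ch$.
\end{enumerate}
\end{theorem}

\begin{remark}
The expectation in Part 1 is outside the total variation distance. By Markov's inequality, the same bound holds, up to a constant, for $99\%$ of individual grids. Part 2 covers the example of Proposition~\ref{prop:rd}. With $U=0$ it also covers every time-homogeneous Lipschitz drift, without the assumptions on the scores and the exponential factors of \cite{CDD23}.
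\end{remark}

\begin{remark}
Early stopping has polynomial cost. We always have $W_2(q_\delta,q)\lesssim\delta(LR+B)+\sqrt{d\delta}$. If $q$ has finite Fisher information $\mathcal I$, then also $\TV(q_\delta,q)\lesssim\sqrt\delta\,(LR+B+\sqrt{\mathcal I})$. To see this, compare both laws with $q*\mathcal N(0,2\delta\Id)$. Use Girsanov's theorem for the first, and $\TV(q,q(\cdot-z))\le\frac12\E_q|\iprod{z,\nabla\ln q}|$ for the second.
\end{remark}

For Langevin dynamics, the leading term has no explicit dependence on the dimension or the time horizon.

\begin{corollary}\label{cor:langevin}
Suppose in addition that $b=-\nabla V$ and that $q^*\propto e^{-V-U}$ is a probability density. Let $p$ be the output law of \eqref{eq:euler} on the Poisson grid when $y_0\sim q^*$. Then
\[
\E_{\rm grid}\,\TV(p,q_\delta)\lesssim\TV(q_T,q^*)+B\sqrt{h\,\KL{q_\delta}{q^*}}+\mathfrak Ch .
\]
\end{corollary}

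The next result shows that in Part 1 of Theorem~\ref{thm:main}, the exponent of $h$ cannot be improved and the Poisson grid cannot be replaced by the uniform one.

\begin{theorem}\label{thm:lower}
Let $d=2$, $\delta=1$ and $T=2$. For every sufficiently small $h$ with $1/h\in\mathbb N$, there are $f$ and $q$ satisfying Assumption~\ref{ass:main} with $L,B,R=O(1)$ such that $\TV(\widetilde p,q_\delta)\gtrsim1$ on the uniform grid, and $\E_{\rm grid}\TV(\widetilde p,q_\delta)\gtrsim\sqrt h$ on the Poisson grid.
\end{theorem}

\subsection{Proof overview}

\paragraph{Regularity.} We cannot differentiate \eqref{eq:pde} in space, but we can differentiate it in time. This bounds $\partial_tw$, hence $\Delta w$, and hence $\nabla^2w$ in every $L^p$ with $p<\infty$. The main difficulty is to keep the constants polynomial in $d$. Derivatives of $w=\ln u$ are relative derivatives of $u$, so we need a Harnack inequality, and the usual one loses a factor exponential in $d$. We first show crudely that $|\ln u|$ is polynomially bounded. We then deduce that $u$ varies by only a constant factor on polynomially small cylinders.

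\paragraph{Tracking the density.} We follow the logarithm of the ratio between the true density and the sampler's density along the sampler's own trajectory. This requires the Euler map to be injective, which a log-Lipschitz bound does not ensure. The $L^p$ bounds, with $p$ polynomially large, give injectivity outside a set of tiny probability. We stop the analysis if the trajectory enters that set or if the log-ratio exceeds $1$ in absolute value. Until then the sampler's density is at most $e$ times the true one, so the set is indeed unlikely to be entered.

\paragraph{The rough term.} The continuity equation reads
\begin{equation}\label{eq:continuity}
\partial_tw_t+\iprod{v_t,\nabla w_t}+\dv v_t=\iprod{v_t,\nabla U}.
\end{equation}
It implies that, up to second order, one step changes the log-ratio by
\[
\iprod{\nabla U(y_k),y_{k+1}-y_k}-\bigl(U(y_{k+1})-U(y_k)\bigr).
\]
The sum of these terms is the error of a Riemann sum for a merely bounded integrand, and on a uniform grid it can be of order one. For an exponential step $\tau$ of mean $h$, however, every Lipschitz $\psi$ with $\psi(0)=0$ satisfies
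\begin{equation}\label{eq:stein}
\E\psi(\tau)=\int_0^\infty\psi'(s)e^{-s/h}\,\d s=h\,\E\psi'(\tau).
\end{equation}
So the true increment of $U$ in one step is matched on average by the linearized increment in the \emph{next} step. The sum splits into a martingale and a telescoping series.

\section{Related Work}\label{sec:related}

Since \cite{CDD23}, the probability flow ODE has been analyzed with a stochastic corrector \cite{CCL23b}, in total variation \cite{LWCC23,LWCC24,HHL24,LDG24}, and in Wasserstein distance \cite{GZ24}. The concrete guarantees in these works are for linear forward processes. In that setting they are quantitatively much better than ours, and they allow score error. Following density ratios through the Euler map is the method of Li, Wei, Chen and Chi \cite{LWCC23}, who rely on the Gaussian form of the transition kernel.

The closest work on well-posedness is by Cont \cite{Con26a,Con26b}, who gives conditions under which the probability flow ODE has a regular Lagrangian flow in the sense of \cite{DL89}. Proposition~\ref{prop:noflow} supports his contrast between the ODE and the SDE for general drifts. Theorem~\ref{thm:flow} shows that rough gradients are an exception. Its qualitative mechanism, that a parabolic equation with bounded lower-order coefficients gains two derivatives, is classical and underlies Zvonkin's transformation \cite{Zvo74}. For Langevin dynamics the flow is the heat flow map of Kim and Milman \cite{KM12}, usually studied for smooth or convex potentials. Flows of gradient fields under a lower curvature bound are treated in \cite{AT14}. We assume no curvature bound. Our example in Proposition~\ref{prop:noflow} is a variant of the constructions of Aizenman \cite{Aiz78} and Depauw \cite{Dep03}.

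Several of our tools are borrowed. Iterated difference quotients are a standard device for translation-invariant equations \cite{CC95}, and maximal functions were used to control Sobolev flows in \cite{CD08}. Randomized evaluation times are known to help for time-irregular ODEs \cite{KW17} and for sampling \cite{SL19,GCC24,KN24}. Identity \eqref{eq:stein} is a form of the principle that Poisson arrivals see time averages \cite{Wol82}. In our setting the velocity is already continuous, and the random grid serves to average its divergence. The exponent $1/2$ matches, up to an arbitrarily small loss, the strong rate known for Euler--Maruyama with bounded measurable drift \cite{DGL23}.

\section{Conclusion}

We showed that deterministic sampling tolerates arbitrary bounded roughness in the gradient part of a time-homogeneous forward drift. The probability flow ODE remains well posed, and it can be discretized at polynomial cost without smoothness of the data. Discretizations that are interchangeable for smooth drifts behave very differently in this regime.

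\paragraph{Limitations and future directions.} Unlike \cite{CDD23}, we do not treat general time-dependent coefficients, and our bounds are in total variation rather than KL divergence. We have not optimized the degree of $\mathfrak C$, and our proof gives a large one. We also assume exact scores. Equation \eqref{eq:cancel} suggests learning only $\nabla w_t$ and supplying the known term $\nabla U$ exactly, and it would be useful to analyze estimation error in this parametrization. Finally, we do not know whether a deterministic flow exists when $U$ is merely bounded, so that the drift is a distribution.

\appendix

\section{Proof Preliminaries}\label{app:prelims}

We use the following facts, along with the bound $|\Ball(x,r)|\ge(r/d)^d$ on the volume of a ball.

\paragraph{Heat semigroup.} Let $\varphi_s$ be the density of $\mathcal N(0,2s\Id)$ and let $H_sF=\varphi_s*F$. Differentiating the kernel gives
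\begin{equation}\label{eq:heat}
\norm{\nabla H_sF}_\infty\le s^{-1/2}\norm F_\infty,\qquad\norm{\partial_sH_sF}_\infty\le(d/s)\norm F_\infty .
\end{equation}

\paragraph{Calder\'on--Zygmund inequality \cite{BW95,BM03}.} For $p\ge2$ and $\phi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:cz}
\norm{\partial_i\partial_j\phi}_{L^p}\lesssim p\,\norm{\Delta\phi}_{L^p},
\end{equation}
with a constant independent of $d$.

\paragraph{Morrey's inequality.} Let $D$ be a ball of radius $r$ and let $F\in W^{1,p}(D)$ be continuous, with $p\ge2d$. Then $F$ is differentiable almost everywhere, and for all $x,x'\in D$,
\begin{equation}\label{eq:morrey}
\norm{F(x)-F(x')}\le8r\Bigl(\frac1{|D|}\int_D\norm{\nabla F}^p\Bigr)^{1/p}.
\end{equation}
To check the constant, integrate $\nabla F$ along the segments from $x$ to a uniform point of $D$. By H\"older's inequality, $F(x)$ differs from the mean of $F$ by at most $2r\int_0^1s^{-d/p}\,\d s\le4r$ times the average on the right.

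\paragraph{Maximal inequality.} For integrable $F\ge0$, the set of $x$ such that the average of $F$ over some ball centered at $x$ exceeds $\lambda$ has volume at most $3^d\lambda^{-1}\int F$.

\paragraph{Superposition principle \cite[Theorem 8.2.1]{AGS08}.} Suppose a weakly continuous curve of probability measures solves $\partial_tq_t+\dv(q_tv_t)=0$ on $[\delta,T]$, and $\int_\delta^T\E_{q_t}\norm{v_t}^2\,\d t<\infty$. Then there is a random absolutely continuous solution of $\dot y_t=v_t(y_t)$ with $y_t\sim q_t$ for all $t$.

\section{Regularity of the Velocity Field}\label{app:reg}

\subsection{Two local estimates}

For $z=(t,x)$, let $\Cyl_r(z)=[t-r,t+r]\times\Ball(x,r)$. In this subsection we fix $z_0=(t_0,x_0)$ and $r\le1$, and abbreviate $\Cyl_r=\Cyl_r(z_0)$. A \emph{solution} is a smooth function satisfying $\partial_t\phi=\Delta\phi+\iprod{\beta,\nabla\phi}+c\phi$. The coefficients are smooth, do not depend on time, and satisfy $\norm\beta,|c|\le A$ on $\Cyl_r$, where $A\ge\max(2,d)$. For $z\in\Cyl_r$, let $\varrho(z)$ be the largest $\varrho$ such that $\Cyl_\varrho(z)\subseteq\Cyl_r$.

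\begin{lemma}\label{lem:interior}
Let $\phi$ be a solution with $|\phi|\le1$ on $\Cyl_r$. Then $\norm{\nabla\phi}\lesssim A/r$ on $\Cyl_{r/2}$. At $z_0$, each of $|\partial_t\phi|$, $\norm{\nabla\partial_t\phi}$ and $|\partial_t^2\phi|$ is at most $(A/r)^{O(1)}$.
\end{lemma}

\begin{proof}
For a smooth cutoff $0\le\chi\le1$, we have
\begin{equation}\label{eq:source}
F\triangleq(\partial_t-\Delta)(\chi\phi)=\chi\bigl(\iprod{\beta,\nabla\phi}+c\phi\bigr)+\phi\,(\partial_t\chi-\Delta\chi)-2\iprod{\nabla\chi,\nabla\phi}.
\end{equation}

\emph{Gradient.} Let $z^*$ maximize $\varrho(z)\norm{\nabla\phi(z)}$. We may assume the maximum is positive. Write $\varrho=\varrho(z^*)$ and $G=\norm{\nabla\phi(z^*)}$. By maximality, $\norm{\nabla\phi}\le2G$ on $\Cyl_{\varrho/2}(z^*)$. Take $\chi$ supported in that cylinder and equal to $1$ near $z^*$, with $|\partial_t\chi|,\norm{\nabla\chi}\lesssim1/\varrho$ and $|\Delta\chi|\lesssim d/\varrho^2$. Then $\norm F_\infty\lesssim A(G/\varrho+1/\varrho^2)$. Duhamel's formula over a time interval of length $s$, together with \eqref{eq:heat}, gives
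\[
G\le s^{-1/2}+2\sqrt s\,\norm F_\infty .
\]
Taking $\sqrt s$ to be a small constant times $\varrho/A$ yields $G\le G/2+O(A/\varrho)$. Thus $\varrho G\lesssim A$, which proves the first claim.

\emph{Time derivatives.} Now take $\chi$ supported in $\Cyl_{r/2}$ and equal to $1$ on $\Cyl_{r/4}$. By \eqref{eq:source} and the gradient bound, $\norm F_\infty\le(A/r)^{O(1)}$. We have $(\chi\phi)(t,\cdot)=\int_{t_0-r}^tH_{t-s}F(s,\cdot)\,\d s$. By \eqref{eq:heat}, the norm of $H_{a+\tau}-H_a$ on $L^\infty$ is at most $\min(2,d\tau/a)\le2(d\tau/a)^{3/4}$. So the difference $\mathsf D_\tau\phi(t,x)=\phi(t+\tau,x)-\phi(t,x)$ satisfies
\begin{equation}\label{eq:holder}
|\mathsf D_\tau\phi(t,x)|\le(A/r)^{O(1)}\tau^{3/4}\qquad\text{whenever }(t,x),(t+\tau,x)\in\Cyl_{r/4}.
\end{equation}
For $\tau\le r/32$, the function $\mathsf D_\tau\phi$ is itself a solution on $\Cyl_{r/8}$, because the coefficients do not depend on time. Applying \eqref{eq:holder} to it gives $|\mathsf D_\tau^2\phi(z_0)|\le(A/r)^{O(1)}\tau^{3/2}$. Summing the identity
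\[
\frac{\mathsf D_{2\tau}\phi}{2\tau}-\frac{\mathsf D_\tau\phi}{\tau}=\frac{\mathsf D_\tau^2\phi}{2\tau}
\]
over $\tau=2^{-j}r$ for $j\ge5$ shows that $|\partial_t\phi(z_0)|\le(A/r)^{O(1)}$. By moving the center, the same bound holds throughout $\Cyl_{r/2}$. Since $\partial_t\phi$ is also a solution, the remaining two bounds follow by applying what we have proved to $\partial_t\phi$.
\end{proof}

\begin{lemma}\label{lem:harnack}
Let $u$ be a positive solution with $|\ln u|\le A$ on $\Cyl_r$, and suppose $A\ge1/r$. Then $u\lesssim u(z_0)$ on $\Cyl_{r'}$ for some $r'=A^{-O(1)}$.
\end{lemma}

\begin{proof}
Let $s=A^{-C}$ for a large absolute constant $C$, and put $r'=s^3$ and $t_*=t_0-s$. Fix $(t,x)\in\Cyl_{r'}$ and let $X_a=x+\sqrt2W_a$. Let $\sigma$ be the minimum of $t-t_*$ and the exit time of $X$ from $\Ball(x_0,r)$. Define
\[
Z_a=\exp\Bigl(\frac1{\sqrt2}\int_0^a\iprod{\beta(X),\d W}+\int_0^a\bigl(c-\tfrac14\norm\beta^2\bigr)(X_{a'})\,\d a'\Bigr).
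\]
By It\^o's formula, $Z_au(t-a,X_a)$ stopped at $\sigma$ is a martingale. Hence $u(t,x)=\E[Z_\sigma u(t-\sigma,X_\sigma)]$.

Let $\Omega$ be the event that $\sigma=t-t_*$ and $|\ln Z_\sigma|\le1$. We have $\sigma\le2s$. The exit probability is at most $4d\exp(-r^2/(32ds))$, and the stochastic integral in $\ln Z_\sigma$ has quadratic variation at most $A^2s$. For $C$ large, it follows that $\P[\Omega^c]\le e^{-10A}$ and $\E Z_\sigma^2\le2$. Put
\[
m(t,x)=\int_{\Ball(x_0,r)}u(t_*,y)\,\varphi_{t-t_*}(y-x)\,\d y .
\]
Splitting the expectation according to $\Omega$, and using $u\le e^A$ and Cauchy--Schwarz, we get
\[
e^{-1}\bigl(m(t,x)-e^{-9A}\bigr)\le u(t,x)\le e\,m(t,x)+\sqrt2\,e^{-4A}.
\]
Since $u\ge e^{-A}$, this shows that $u$ and $m$ agree up to an absolute constant factor on $\Cyl_{r'}$. Finally, for every $y\in\Ball(x_0,r)$,
\[
|\ln\varphi_{t-t_*}(y-x)-\ln\varphi_s(y-x_0)|\lesssim dr'/s+r'/s^2\lesssim1 .
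\]
Therefore $m(t,x)\lesssim m(z_0)$.
\end{proof}

\subsection{Bounds on the log-density}

\begin{lemma}\label{lem:crude}
Suppose that $b$ and $U$ are smooth and satisfy Part 1 of Assumption~\ref{ass:main}, and that $q(\Ball_{2R})\ge1/2$. Then $|w|\le K_\rho^{O(1)}$ on $[\delta,T]\times\Ball_\rho$, for any $0<\delta<T$ and $\rho\ge0$.
\end{lemma}

\begin{proof}
Write $K=K_\rho$. By parabolic regularity, $u$ is smooth for $t>0$ and solves \eqref{eq:pde}. Its coefficients are at most $K^{O(1)}$ on $\Ball_{\rho+1}$, and so is $|U|$. Fix $z_0=(t,x)\in[\delta,T]\times\Ball_\rho$.

\emph{Lower bound.} By continuity it suffices to treat almost every $x$. Let $y\in\Ball_{2R}$, and let $X$ be the Brownian bridge from $y$ to $x$, so that $\d X_s=\frac{x-X_s}{t-s}\,\d s+\sqrt2\,\d W_s$. By Girsanov's theorem, the transition density of \eqref{eq:forward} from $y$ to $x$ is
\[
\varphi_t(x-y)\;\E\exp\Bigl(\frac12\int_0^t\iprod{f(X_s),\d X_s}-\frac14\int_0^t\norm{f(X_s)}^2\,\d s\Bigr).
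\]
We have $\E\norm{f(X_s)}^2\le K^{O(1)}$ and $\E\norm{x-X_s}^2\le K^{O(1)}(t-s)$. By Cauchy--Schwarz, the exponent has expectation at least $-K^{O(1)}\int_0^t(1+(t-s)^{-1/2})\,\d s$. By Jensen's inequality, the transition density is at least $\exp(-K^{O(1)})$. Integrating over $y$ gives the same bound for $q_t(x)$.

\emph{Upper bound.} Take $r=\min(1,\delta/2)$. Let $z^*=(t^*,x^*)$ maximize $\varrho(z)^du(z)$ over $\Cyl_r(z_0)$, and write $\varrho=\varrho(z^*)$. By maximality, $u\le(1-\frac1{2d})^{-d}u(z^*)\le2u(z^*)$ on $\Cyl_{\varrho/(2d)}(z^*)$. By the gradient bound in Lemma~\ref{lem:interior}, $u(t^*,\cdot)\ge u(z^*)/2$ on a ball of radius $\varrho K^{-O(1)}$ around $x^*$. Since $q_{t^*}$ is a probability density,
\[
\varrho^du(z^*)\,K^{-O(d)}\le\int_{\Ball_{\rho+1}}u(t^*,\cdot)\le e^{B(\rho+1)}.
\]
Hence $r^du(z_0)\le\varrho^du(z^*)\le\exp(K^{O(1)})$.
\end{proof}

\begin{proposition}\label{prop:reg}
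Under Assumption~\ref{ass:main}, $w$ has a $C^1$ version on $[\delta,T]\times\R^d$. For each $\rho$, with $K=K_\rho$, the following hold on $[\delta,T]\times\Ball_\rho$.
\begin{enumerate}
\item $|w|$, $\norm{\nabla w}$ and $|\partial_tw|$ are at most $K^{O(1)}$. Moreover, $\partial_tw$ is $K^{O(1)}$-Lipschitz in $(t,x)$, and $\nabla w$ is $K^{O(1)}$-Lipschitz in $t$.
\item $\norm{\nabla^2w_t}_{L^p(\Ball_\rho)}\le pK^{O(1)}$ for every $t$ and every $p\ge2d$.
\item $\norm{\nabla w_t(x)-\nabla w_t(x')}\le K^{O(1)}r\ln(e/r)$ whenever $r=\norm{x-x'}\in(0,1]$.
\item For every $t$, equation \eqref{eq:continuity} holds at almost every $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Markov's inequality gives $q(\Ball_{2R})\ge1/2$. This is the only consequence of Part 2 of Assumption~\ref{ass:main} that we use here.

First let $b$ and $U$ be smooth, and fix $z_0\in[\delta,T]\times\Ball_{\rho+1}$. Lemma~\ref{lem:crude}, applied with $(\delta/2,T+1,\rho+2)$, gives $|\ln u|\le K^{O(1)}$ on $\Cyl_{\min(1,\delta/2)}(z_0)$. By Lemma~\ref{lem:harnack}, $u\lesssim u(z_0)$ on a cylinder of size $K^{-O(1)}$ around $z_0$. By Lemma~\ref{lem:interior}, each of $\nabla u$, $\partial_tu$, $\nabla\partial_tu$ and $\partial_t^2u$ has size at most $K^{O(1)}u(z_0)$ at $z_0$. Since $w=\ln u$, Part 1 follows.

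Dividing \eqref{eq:pde} by $u$ gives $\Delta w=\partial_tw-\norm{\nabla w}^2-\iprod{\beta,\nabla w}-c$. So $|\Delta w|\le K^{O(1)}$ on $\Ball_{\rho+1}$. Apply \eqref{eq:cz} to $\chi w_t$, where $\chi$ is a cutoff between $\Ball_\rho$ and $\Ball_{\rho+1}$. As $|\Ball_{\rho+1}|^{1/p}\le2K$, this gives Part 2. Part 3 follows from Part 2, with $\rho+1$ in place of $\rho$, and from \eqref{eq:morrey} on $\Ball(x,r)$ with $p=2d\ln(e/r)$. Indeed, for this $p$ we have $|\Ball(x,r)|^{-1/p}\le\sqrt{ed}$. Part 4 is the Fokker--Planck equation divided by $q_t$.

In general, mollify $b$ and $U$ at scale $\epsilon\le1$, subtract $U^\epsilon(0)$ from $U^\epsilon$, and keep the same $q$. This at most doubles $L$ and does not increase $B$. The difference $f^\epsilon-f$ is uniformly bounded and tends to $0$ almost everywhere. By Girsanov's theorem and dominated convergence,
\[
\KL{q_t}{q_t^\epsilon}\le\frac14\int_0^t\E\norm{f(x_s)-f^\epsilon(x_s)}^2\,\d s\to0 .
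\]
By Parts 1 and 3 and the Arzel\`a--Ascoli theorem, a subsequence of $w^\epsilon$ converges in $C^1$ on compact sets. The limit must be a version of $\ln q_t+U$. Parts 1 and 3 pass to the limit directly, and Part 2 passes by weak compactness. For each fixed $t$, equation \eqref{eq:continuity} passes to the limit in the sense of distributions, which gives Part 4.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The bounds on $v$ follow from \eqref{eq:cancel} and Proposition~\ref{prop:reg}. Solutions exist locally by Peano's theorem. They are unique in both time directions by Osgood's criterion, since $\int_0^1\frac{\d r}{r\ln(e/r)}=\infty$. The bound $\norm{v_t(x)}\le(K_0+\norm x)^{O(1)}$ and Part 2 of Assumption~\ref{ass:main} give $\En<\infty$. The superposition principle then provides a random solution on $[\delta,T]$ with marginals $q_t$. By uniqueness, it is the solution determined by its value at time $T$.
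\end{proof}

\section{Tracking the Density of the Sampler}\label{app:track}

Throughout this appendix, set $\eta=h^2$, $\rho=R\ln(4/\eta)$ and $K=K_{\rho+1}$. Then $q_t(\Ball_\rho)\ge1-\eta/2$ for all $t\le T$. Any quantity of the form $K^{O(1)}$ is an admissible value of $\mathfrak C$.

\subsection{One step}

For $M\ge1$, let $G_t$ be the set of $x\in\Ball_\rho$ such that $U$ and $v_t$ are differentiable at $x$, equation \eqref{eq:continuity} holds at $x$, and
\begin{equation}\label{eq:pointlip}
\norm{\nabla w_t(x')-\nabla w_t(x)}+\norm{v_t(x')-v_t(x)}\le M\norm{x'-x}\qquad\text{for all }x'\in\Ball_{\rho+1}.
\end{equation}
These conditions are jointly Borel in $(t,x)$.

\begin{lemma}\label{lem:good}
For a sufficiently large $M=K^{O(1)}$, we have $q_t(G_t)\ge1-\eta$ for every $t\in[\delta,T]$.
\end{lemma}

\begin{proof}
The differentiability conditions and \eqref{eq:continuity} hold almost everywhere. Let $p\ge2d$, and let $\lambda=pK^{O(1)}$ be $e$ times the bound on $\norm{\nabla^2w_t}_{L^p(\Ball_{\rho+1})}$ from Proposition~\ref{prop:reg}. By the maximal inequality, for all $x\in\Ball_\rho$ outside a set of volume $3^de^{-p}$, the average of $\norm{\nabla^2w_t}^p$ over every ball $\Ball(x,r)$ with $r\le1$ is at most $\lambda^p$. For such $x$, inequality \eqref{eq:morrey} gives $\norm{\nabla w_t(x')-\nabla w_t(x)}\le8\lambda\norm{x'-x}$ whenever $\norm{x'-x}\le1$. For more distant $x'$, use $\norm{\nabla w_t}\le K^{O(1)}$. Since $b$ is Lipschitz, \eqref{eq:pointlip} follows with $M=pK^{O(1)}$.

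On $\Ball_\rho$ we have $q_t\le\exp(K^{O(1)})$, and $K\ge\ln(4/\eta)$. So some $p=K^{O(1)}$ makes the probability of the exceptional set at most $\eta/2$.
\end{proof}

Enlarge $M=K^{O(1)}$ so that it also bounds $d$, $B$, $\norm{v}$ on $[\delta,T]\times\Ball_{\rho+1}$, and all the constants in Part 1 of Proposition~\ref{prop:reg} on that set.

\begin{lemma}\label{lem:step}
Let $0\le\tau\le1/(2M)$ and $\delta\le t-\tau\le t\le T$. The map $x\mapsto x'=x-\tau v_t(x)$ is injective and Lipschitz on $G_t$. For $x\in G_t$, we have $\norm{v_{t-\tau}(x')-v_t(x)}\le2M^2\tau$ and
\begin{equation}\label{eq:step}
\ln\frac{q_{t-\tau}(x')\det(\Id-\tau\nabla v_t(x))}{q_t(x)}=\iprod{\nabla U(x),x'-x}-\bigl(U(x')-U(x)\bigr)+O(M^3\tau^2).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:pointlip}, $\tau v_t$ is $\frac12$-Lipschitz on $G_t$, which gives the first claim. Since $\norm{x'-x}\le M\tau\le\frac12$, the segment from $x$ to $x'$ lies in $\Ball_{\rho+1}$. The bound on the change in velocity follows from \eqref{eq:pointlip} and the Lipschitz bound in time. Next, by Part 1 of Proposition~\ref{prop:reg}, by \eqref{eq:pointlip}, and by $\norm{\nabla v_t(x)}_{\sf op}\le M$ respectively,
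\begin{align*}
w_{t-\tau}(x')-w_t(x')&=-\tau\,\partial_tw_t(x)+O(M^2\tau^2),\\
w_t(x')-w_t(x)&=-\tau\iprod{v_t(x),\nabla w_t(x)}+O(M^3\tau^2),\\
\ln\det(\Id-\tau\nabla v_t(x))&=-\tau\dv v_t(x)+O(dM^2\tau^2).
\end{align*}
By \eqref{eq:continuity}, the first-order terms add up to $-\tau\iprod{v_t(x),\nabla U(x)}=\iprod{\nabla U(x),x'-x}$. Now use $\ln q_t=w_t-U$.
\end{proof}

\subsection{Many steps}

Fix any grid. We define nested events $S_0\supseteq S_0'\supseteq S_1\supseteq\cdots$ and log-ratios $\Gamma_k$, all functions of $y_0$. Let $S_0$ be the sure event and let $\Gamma_0=0$. For $k<N$:
\begin{itemize}
\item Let $S_k'=S_k\cap\{y_k\in G_{t_k}\}$.
\item If $S_k'$ holds and $h_k\le1/(2M)$, let $\Gamma_{k+1}-\Gamma_k$ be the left side of \eqref{eq:step} at $(t,\tau,x)=(t_k,h_k,y_k)$. Otherwise $\Gamma_{k+1}$ is undefined.
\item Let $S_{k+1}$ be the event that $\Gamma_{k+1}$ is defined and $|\Gamma_{k+1}|\le1$.
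\end{itemize}
Let $\Gamma^*$ be the maximum of $|\Gamma_k|$ over the indices for which it is defined.

\begin{lemma}\label{lem:track}
For every grid, every $k\le N$ and every Borel $F\ge0$,
\begin{equation}\label{eq:dominate}
\E_{y_0}\bigl[F(y_k)\,e^{\Gamma_k}\one_{S_k}\bigr]\le\E_{q_{t_k}}F,\qquad\text{and hence}\qquad\E_{y_0}\bigl[F(y_k)\one_{S_k}\bigr]\le e\,\E_{q_{t_k}}F .
\end{equation}
If all steps are at most $1/(2M)$, then $\TV(\widetilde p,q_\delta)\le eN\eta+\E_{y_0}\Gamma^*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}, the map $y_0\mapsto y_k$ is injective and Lipschitz on $S_k$. By the chain rule, it is differentiable at each point of $S_k$, with Jacobian determinant $e^{\Gamma_k}q_T(y_0)/q_{t_k}(y_k)$. By the area formula, the first expectation in \eqref{eq:dominate} is the integral of $Fq_{t_k}$ over the image of $S_k$. This proves \eqref{eq:dominate}.

Together with Lemma~\ref{lem:good}, it gives $\P[S_k\setminus S_k']\le e\eta$. If all steps are at most $1/(2M)$, then $\P[S_N^c]\le eN\eta+\P[\Gamma^*>1]$. Since $1\le e^{\Gamma_N}+|\Gamma_N|$, every Borel set $E$ satisfies
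\[
\widetilde p(E)\le\P[S_N^c]+q_\delta(E)+\E\bigl[|\Gamma_N|\one_{S_N}\bigr].
\]
The events $S_N$ and $\{\Gamma^*>1\}$ are disjoint, so $\P[\Gamma^*>1]+\E[|\Gamma_N|\one_{S_N}]\le\E\Gamma^*$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $S_k'$, define
\[
\nu_k=v_{t_k}(y_k),\qquad\psi_k(s)=U(y_k-s\nu_k)-U(y_k)\quad(s\ge0),\qquad a_k=\psi_k'(0)=-\iprod{\nabla U(y_k),\nu_k}.
\]
The function $\psi_k$ is Lipschitz with constant $B\norm{\nu_k}\le M^2$. By Lemma~\ref{lem:step}, whenever $\Gamma_{k+1}$ is defined,
\begin{equation}\label{eq:increment}
\Gamma_{k+1}-\Gamma_k=h_ka_k-\psi_k(h_k)+O(M^3h_k^2).
\end{equation}
In particular, this increment is $O(M^2h_k)$. If $S_{k+1}'$ also holds, then $U$ is differentiable at $y_{k+1}$ and
\begin{equation}\label{eq:next}
\psi_k'(h_k)=-\iprod{\nabla U(y_{k+1}),\nu_k}=a_{k+1}+O(M^3h_k).
\end{equation}
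If $\Gamma_n$ is defined, then \eqref{eq:increment} holds for $k\le n-1$ and \eqref{eq:next} holds for $k\le n-2$.

\emph{Part 2.} We may assume $h\le1/(2M)$, as otherwise the bound is trivial. Since $\psi_k$ is convex, for $k\le n-2$ we have
\[
0\le\psi_k(h)-ha_k\le h\bigl(\psi_k'(h)-a_k\bigr)=h(a_{k+1}-a_k)+O(M^3h^2).
\]
The right side telescopes, so $\Gamma^*\lesssim M^3(1+T)h$. Also $N\eta\le Th$. Now apply Lemma~\ref{lem:track}.

\emph{Part 1.} Expectations are now over both $y_0$ and the grid. Let $\mathcal F_k=\sigma(y_0,\tau_0,\dots,\tau_{k-1})$. The event $\{k<N\}\cap S_k'$ belongs to $\mathcal F_k$, and $\psi_k$ is $\mathcal F_k$-measurable. On this event, define
\[
\xi_k=(\tau_k-h)a_k+h\psi_k'(\tau_k)-\psi_k(\tau_k),
\]
and set $\xi_k=0$ elsewhere. The derivative exists almost surely. By \eqref{eq:stein} and the bound $|\xi_k|\le2B\norm{\nu_k}(\tau_k+h)$,
\begin{equation}\label{eq:mart}
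\E[\xi_k\mid\mathcal F_k]=0,\qquad\E[\xi_k^2\mid\mathcal F_k]\le20B^2h^2\norm{\nu_k}^2\,\one_{\{k<N\}\cap S_k'} .
\end{equation}
Suppose $\Gamma_n$ is defined. For $k\le n-2$ we have $h_k=\tau_k$, so \eqref{eq:next} gives
\[
h_ka_k-\psi_k(h_k)=\xi_k+h(a_k-a_{k+1})+O(M^3h\tau_k).
\]
Both $\xi_{n-1}$ and the last increment of $\Gamma$ are $O(M^2(\tau_{n-1}+h))$. Summing over $k$ yields
\begin{equation}\label{eq:decomp}
\Gamma_n=\sum_{k<n}\xi_k+O(M^3\mathcal R),\qquad\mathcal R=h+\max_{k<N}\tau_k+\sum_{k<N}\tau_k(\tau_k+h).
\end{equation}

We first bound the remainder. Wald's identity gives $\E\sum_{k<N}F(\tau_k)=\E N\cdot\E F(\tau_0)$ for $F\ge0$. Taking $F(\tau)=(\tau-h\ln\E N)_+$ shows that $\E\max_{k<N}\tau_k\le h(1+\ln\E N)$. Taking $F(\tau)=\tau(\tau+h)$ then shows that $\E\mathcal R\le K^{O(1)}h$. By Markov's inequality, the probability that some step exceeds $1/(2M)$ is also at most $K^{O(1)}h$.

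For the martingale, apply \eqref{eq:dominate} conditionally on the grid, with $F=\norm{v_{t_k}}^2$. The times $t_1,\dots,t_{N-1}$ form a Poisson process of rate $1/h$ on $(\delta,T)$, so
\[
\E\sum_{k<N}\norm{\nu_k}^2\one_{S_k'}\le M^2+e\,\E\sum_{k=1}^{N-1}\E_{q_{t_k}}\norm{v_{t_k}}^2=M^2+\frac{e\,\En}h .
\]
By \eqref{eq:mart} and Doob's inequality, $\E\sup_n|\sum_{k<n}\xi_k|\lesssim B\sqrt{\En h}+M^2h$. Therefore $\E\Gamma^*\lesssim B\sqrt{\En h}+K^{O(1)}h$. Averaging Lemma~\ref{lem:track} over the grid, and using $\eta\,\E N\le(1+T)h$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:langevin}]
For every grid, $\TV(p,\widetilde p)\le\TV(q^*,q_T)$. It remains to bound $\En$. Up to a constant, $\ln(q_t/q^*)=w_t+V$. This function is $C^1$ and has spatial gradient $-v_t$. Along the flow of Theorem~\ref{thm:flow}, its time derivative is therefore $\partial_tw_t-\norm{v_t}^2$. All these quantities grow polynomially in $x$, so we may integrate over $[\delta,T]$ and take expectations. Since $\int_\delta^T\E_{q_t}\partial_tw_t\,\d t=\int(q_T-q_\delta)=0$, we get $\En=\KL{q_\delta}{q^*}-\KL{q_T}{q^*}\le\KL{q_\delta}{q^*}$.
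\end{proof}

\section{Counterexamples}\label{app:counter}

Two of the examples use the following observation. If $q$ is a smooth positive density and $\dv(qv)=0$, then $q$ is a stationary solution of the Fokker--Planck equation for $f=v+\nabla\ln q$. When $f$ is bounded or Lipschitz, that equation has a unique probability solution. So $q_t=q$ and $v_t=v$ for all $t$.

\subsection{Resonance with the grid}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth divergence-free field $j$ on $\R^2$ that equals $e_1$ on $\Ball_{10}$ and is supported in $\Ball_{20}$. Fix a smooth $V$ that vanishes on $\Ball_{20}$ and equals $\norm x^2/2$ outside $\Ball_{30}$. Writing $\theta(x)=2\pi\iprod{x,e_1}/h$, define
\[
e^{U(x)}=1+\frac h{2\pi}\sin\theta(x),\qquad q\propto e^{-V-U},\qquad v=e^Uj,\qquad b=v-\nabla V .
\]
Then $\dv(qv)=0$ and $f=b-\nabla U=v+\nabla\ln q$. So $q_t=q$ and $v_t=v$. The parameters $L,B,R$ and the Lipschitz constant of $v$ are $O(1)$.

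If all steps are below a small absolute constant, then $y_0\mapsto y_N$ is a diffeomorphism of $\R^2$. In that case define $\Gamma_N$ for every $y_0$, without any stopping. We have $q(y_N)/\widetilde p(y_N)=e^{\Gamma_N}$, and so
\begin{equation}\label{eq:exacttv}
2\,\TV(\widetilde p,q)=\E_{y_0}|1-e^{\Gamma_N}|\ge\tfrac12\,\E_{y_0}\min(1,|\Gamma_N|).
\end{equation}
We consider only $y_0\in\Ball_1$, an event of constant probability. All iterates then lie in $\Ball_3$, where $j=e_1$ and $V=0$. Let $\theta_k=\theta(y_k)$.

\emph{Uniform grid.} Here $\theta_{k+1}=\theta_k-2\pi-h\sin\theta_k$, and step $k$ has Jacobian determinant $1-h\cos\theta_k$. With constant probability, $\theta_0\in[-1,1]$ modulo $2\pi$, and then the same is true of every $\theta_k$. Since $q(y_N)/q(y_0)=1+O(h)$, we get $\Gamma_N\le-\cos1+O(h)$ on this event. Now apply \eqref{eq:exacttv}.

\emph{Poisson grid.} Define $\xi_k$ as before on the whole event $\{k<N\}$, and let $\Sigma=\sum_k\xi_k$. In this example Lemma~\ref{lem:step} holds at every iterate with $M=O(1)$. With probability $1-o(1)$ all steps are small, and then \eqref{eq:decomp} gives $\Gamma_N=\Sigma+O(\mathcal R)$, where $\E\mathcal R\lesssim h\ln(1/h)$. Writing $\tau_k=hs$, a direct computation gives
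\[
\frac{\xi_k}h=(1-s)\cos\theta_k-\cos(\theta_k-2\pi s)-\frac{\sin(\theta_k-2\pi s)-\sin\theta_k}{2\pi}+O(h(1+s)).
\]
For every value of $\theta_k$, the main term is a non-constant continuous function of $s$. By compactness of the circle, $\E[\xi_k^2\mid\mathcal F_k]$ is bounded above and below by constant multiples of $h^2$ on $\{k<N\}$. Also $\E[\xi_k^4\mid\mathcal F_k]\lesssim h^4$. Hence $\E\Sigma^2\gtrsim h^2\,\E N\ge h$, and the Burkholder--Rosenthal inequality gives $\E\Sigma^4\lesssim h^4\,\E N^2\lesssim h^2$. By the Paley--Zygmund inequality, $|\Sigma|\gtrsim\sqrt h$ with constant probability. Since $\E\mathcal R=o(\sqrt h)$, the same is true of $\Gamma_N$. Averaging \eqref{eq:exacttv} over the grid completes the proof.
\end{proof}

\subsection{The restoration-degradation sampler at a kink}

\begin{proof}[Proof of Proposition~\ref{prop:rd}]
At the origin, we define the drift and the score as the averages of their one-sided limits. The drift is non-increasing, so two solutions of \eqref{eq:forward} driven by the same noise never move apart. Thus $u_t$ is $\frac15$-Lipschitz, like $u_0=1+\frac15\tanh$. Also $u_t\ge\frac45$, so $|v_t|\le\frac14$ everywhere.

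We claim that the update \eqref{eq:rd} preserves the half-line $(-\infty,\frac32h]$. Each step has length at most $\frac32\kappa h+(1-\kappa)h\le\frac32h$, which settles the case $x\le0$. If $0<x\le\frac32h$, then
\[
z=x-\ell h(1+2v_t(x))\le\tfrac32h-\tfrac12\ell h<0 .
\]
So $f(x)=-1$ and $f(z)=1$, and \eqref{eq:rd} gives $x^+=x-h(1+2\kappa v_t(x))<x$. This proves the claim.

The final Euler steps move the iterate by at most $\ell h/4$ in total. A trajectory that starts in $(-\infty,0]$ therefore never exceeds $\frac32h+\frac14\ell h\le\ell h$. Hence $\P[\widetilde x>\ell h]\le q_T((0,\infty))$, which tends to $\frac12$ as $T\to\infty$ by ergodicity. On the other hand,
\[
q((0,\infty))=\frac12+\frac1{10}\int_0^\infty e^{-x}\tanh x\,\d x=\frac12+\frac1{10}\Bigl(\frac\pi2-1\Bigr)>0.55 .\qedhere
\]
\end{proof}

\subsection{A drift with no deterministic flow}

\begin{proof}[Proof of Proposition~\ref{prop:noflow}]
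Consider the planar field with stream function $\min(1,\max(x_1^2/r_1^2,x_2^2/r_2^2))$. It is bounded, divergence-free, and supported on the rectangle $[-r_1,r_1]\times[-r_2,r_2]$. It moves points along concentric rectangles, all with the same period, so after half a period it acts as the point reflection. Applying such a reflection to the union of two adjacent squares, and then to each square separately, exchanges the squares by translations. Finitely many exchanges realize any permutation of the sixteen dyadic squares of side $\frac14$ in $[0,1]^2$.

Write a point of $[0,1]^2$ as $\sum_{n\ge1}2^{-n}\omega_n$ with $\omega_n\in\{0,1\}^2$. By the above, some bounded, time-dependent, divergence-free field swaps the first two digits in time $\frac12$. In stage $n\ge1$, run a copy of this field in every dyadic square of side $2^{1-n}$, scaled by $2^{1-n}$ in both space and time. Stage $n$ lasts for time $2^{-n}$ and swaps the digits in positions $n$ and $n+1$. Running the stages in order gives a bounded divergence-free field $a_s$ for $s\in[0,1)$, which we extend by zero to all $s\in\R$. It pushes the digit $\omega_1$ to infinity, so it carries almost every $x\in[0,1]^2$ to $2x\bmod1$ at time $1$.

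On $\R^3$, let $v(x,s)=(a_s(x),0)+j(x,s)$, where $j$ is smooth, compactly supported, divergence-free, and equal to $e_3$ on $\Ball_{10}$. Let $q\propto e^{-V}$, where $V$ is smooth, is constant on a ball containing the support of $v$, and equals the Euclidean norm far away. Then $f=v-\nabla V$ is bounded, $q_t=q$, and $v_t=v$.

Let $(y_t)$ be a random solution with marginals $q$. Each $y_t$ has a density, so the trajectory almost surely spends zero time in any given null set. In particular, it spends zero time where the stream functions fail to be differentiable. Condition on the event $y_\delta=(x,s)\in[0,1]^2\times[-1,0]$, which has positive probability. The third coordinate then increases at unit speed, and the relevant stream function is conserved during each reflection. So the trajectory almost surely follows the motion described above, and
\[
y_T=(2x\bmod1,\;s+3).
\]
On this event $y_\delta$ is uniformly distributed. Given $y_T$, it is therefore uniform on four distinct points, and so it is not a function of $y_T$.
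\end{proof}

\end{document}
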